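# Co-Occurring Directions with Arbitrary Forgetting: Near-Optimal Sketches and the Necessity of Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study streaming approximate matrix multiplication (AMM) when past data keep changing: before each new pair of rows arrives, both matrices are multiplied by arbitrary contractions. The model covers per-feature decay, feature expiry, running normalization and dissipative linear dynamics. Here the error bound of co-occurring directions (COD) grows linearly with the stream length $n$, and random projection converges only at the Monte Carlo rate.

We give a one-pass algorithm that recovers the COD rate, including its dependence on low-rank structure, up to polylogarithmic factors. It needs no lower bound on the rate of forgetting and remains correct on adaptively chosen inputs. We prove that randomness is necessary: in dimension $d$, every deterministic algorithm needs $\Omega(d^2)$ bits even for constant error. We also give a variant whose error depends only on the $(k+1)$-th singular values. With $O((k+\log n)\log^2 n)$ vectors, it tracks a covariance within a factor $n^{o(1)}$ of the best worst-case error of rank-$k$ approximations.

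## 1 Introduction

Many learning systems maintain a product $X^\top Y$ whose factors have too many rows to store. AMM replaces the factors by small sketches. Its theory assumes that a row does not change once it has arrived, and applications often break this assumption. Features decay at different rates or expire. The covariance of a linear system is transported by the dynamics at every step. Canonical correlation analysis, generalized eigenproblems and spectral co-clustering, which Luo et al. (2021) name as the next targets for this theory, normalize the data by statistics that are still growing.

We consider one model that contains all of these. At step $t=1,\dots,n$ the algorithm receives vectors $x_t\in\mathbb R^{d_x}$, $y_t\in\mathbb R^{d_y}$ and square matrices $F_t,G_t$ of spectral norm at most one. The data become

$$X_t=[X_{t-1}F_t;\;x_t^\top],\qquad Y_t=[Y_{t-1}G_t;\;y_t^\top].$$

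The product $M_t=X_t^\top Y_t$ therefore follows the recurrence $M_t=F_t^\top M_{t-1}G_t+x_ty_t^\top$. The goal is to maintain matrices $A,B$ with few rows such that $A^\top B\approx M_t$. The maps $F_t,G_t$ are available only during step $t$.

Identity maps give the usual row update model, and diagonal maps give decay and expiry. For positive definite $D_0\preceq D_1\preceq\cdots$, the contraction $F_t=D_{t-1}^{1/2}D_t^{-1/2}$ keeps every row normalized by the current $D_t^{-1/2}$.

Without forgetting, frequent directions (FD) sketches a covariance with $m$ rows and error of order $1/m$ (Liberty 2013; Ghashami et al. 2016). Mroueh, Marcheret and Goel (2017) extended it to products with COD. Luo et al. (2021) showed that COD benefits from low-rank structure and that its space is optimal. They and Wan and Zhang (2021) also gave versions for sparse inputs. Later work treats sliding windows (Xian et al. 2025; Yin et al. 2026). A window removes whole rows and leaves the others intact, so that model is incomparable with ours.

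These sketches do not cope with a mixture of time scales. Short-lived directions force COD to shrink again and again. Each shrinkage also removes weight from long-lived directions, where the loss accumulates.

We propose protected co-occurring directions (PCOD), which stores $O(m\log n)$ vectors. For every $k<m$ its error is $O(\log^2 n/(m-k))$ times the product of the largest rank-$k$ tails that the two matrices have had so far (Theorem 1). The algorithm sketches what it has *discarded* on every dyadic time scale, and makes later discards orthogonal to these sketches.

We then show that no deterministic algorithm can do the same in subquadratic space (Theorem 2). Forgetting thus separates deterministic from randomized AMM, and the separation persists when the randomized algorithm must handle adaptive inputs. Finally, we replace the Frobenius tails by single singular values, at a subpolynomial cost in the error (Theorem 3).

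Section 2 fixes notation and reviews earlier algorithms. Section 3 presents PCOD, Section 4 the lower bounds, and Section 5 the spectral variant. Section 6 lists open questions. Four lemmas are proved in the appendix.

## 2 Notations and Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the spectral or Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The singular values of $M$ are $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$, and its rank-$k$ tail is

$$\tau_k(M)=\Big(\sum_{i>k}\sigma_i^2(M)\Big)^{1/2}.$$

A semicolon stacks matrices vertically. A Gaussian matrix has independent $\mathcal N(0,1)$ entries. We assume $n\ge2$ and set $h=\lceil\log_2n\rceil$. For $s\le t$ let $\Phi_{s,t}=F_{s+1}\cdots F_t$, with $\Phi_{t,t}=I$.

A stream is *adaptive* if each input may depend on all earlier outputs of the algorithm (Ben-Eliezer et al. 2020).

### 2.2 Co-Occurring Directions

COD keeps $2m$ rows per matrix. When they are full, it shrinks the singular values of $A^\top B$ by the $m$-th one.

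**Lemma 1** (Luo et al. 2021). *If all maps are identities, then for every $k<m$ the output of COD satisfies*

$$\|X^\top Y-A^\top B\|\le\frac1{m-k}\Big(\|X\|_F\|Y\|_F-\sum_{i\le k}\sigma_i(X^\top Y)\Big).$$

The quantity in parentheses is at least $\tau_k(X)\tau_k(Y)$. This follows from $\sum_{i\le k}\sigma_i(X^\top Y)\le\sum_{i\le k}\sigma_i(X)\sigma_i(Y)$ and the Cauchy–Schwarz inequality. Our bounds use this product of tails.

### 2.3 Sketching Algorithms for AMM with Forgetting

One can apply $F_t,G_t$ to the COD sketch. The usual proof then gives error $\frac1m\sum_t\|x_t\|\|y_t\|$. This charges for every row ever inserted, including rows forgotten long ago.

A random projection of the rows commutes with the maps, so its error does not accumulate. However, it uses on the order of $r/\varepsilon^2$ rows for error $\varepsilon\|X_t\|\|Y_t\|$, where $r$ is the larger stable rank (Cohen, Nelson and Woodruff 2016). Its error decays like $m^{-1/2}$ even on rank-one data.

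The same recurrence appears in control theory and numerical analysis. Chahlaoui and Van Dooren (2005) apply a truncated SVD at each step, and their error is the sum of all propagated truncations. Recent step-truncation integrators tie the truncation tolerance to the time-stepping error (Dolbeault, Sachsenmaier and Zoccolan 2026). Time-varying Hankel-norm approximation attains the optimal rank, but works with full state-space matrices (Dewilde and van der Veen 1998). These three methods are deterministic, so Theorem 2 applies to them.

We will use the following form of the randomized range finder (Halko, Martinsson and Tropp 2011).

**Lemma 2.** *Let $M$ be fixed and let $\Omega$ be Gaussian with $4m$ rows. With probability at least $1-2e^{-m/8}$, for all vectors $v$ and all $k<m$,*

$$\|Mv\|\le\frac2{\sqrt m}\|\Omega Mv\|+\frac{8\,\tau_k(M)}{\sqrt{m-k}}\|v\|.\tag{1}$$

## 3 Protected Co-Occurring Directions

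### 3.1 The Algorithm

PCOD never shrinks. When its buffer is full, it mixes the rows by an orthogonal matrix and discards half of them. We call the discarded rows a *batch* and number the batches $1,2,\dots$.

A *block of level $j$* is a set of batch numbers $\{a2^j+1,\dots,(a+1)2^j\}$ with integer $a\ge0$. While a block is in progress, the algorithm accumulates a Gaussian sketch $P_j$ of its batches. When the block is complete, this sketch becomes the *probe* $W_j$. All batches of the next block of that level must be orthogonal to the probe.

**Algorithm 1: Protected Co-Occurring Directions (PCOD)**

1. Given $m$, set $\ell=2m(1+4h)$ and $i=0$, and let $A,B$ be empty. For $0\le j<h$ set $P_j^x=W_j^x=0_{4m\times d_x}$ and $P_j^y=W_j^y=0_{4m\times d_y}$.
2. For $t=1,\dots,n$, run lines 3–10.
3. Multiply $A$ and all $P_j^x,W_j^x$ on the right by $F_t$. Multiply $B$ and all $P_j^y,W_j^y$ on the right by $G_t$.
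4. Append $x_t^\top$ to $A$ and $y_t^\top$ to $B$.
5. If $A$ has fewer than $2\ell$ rows, go to line 10.
6. Choose an orthogonal matrix $[U_1;U_2]$, with $U_1,U_2\in\mathbb R^{\ell\times2\ell}$, such that $U_2$ annihilates the top $m$ left singular vectors of $A$ and of $B$, and the columns of every $A(W_j^x)^\top$ and $B(W_j^y)^\top$.
7. Increase $i$ by one. Set $R_i=U_2A$ and $S_i=U_2B$, then $A\gets U_1A$ and $B\gets U_1B$.
8. For each $j$, draw fresh Gaussian $\Omega,\Omega'\in\mathbb R^{4m\times\ell}$. Add $\Omega R_i$ to $P_j^x$ and $\Omega'S_i$ to $P_j^y$. The batch $(R_i,S_i)$ is not stored.
9. For each $j$ such that $2^j$ divides $i$, set $W_j\gets P_j$ and $P_j\gets0$ on both sides.
10. Output $A,B$.

Line 6 is feasible because it lists at most $2(m+4mh)=\ell$ vectors in $\mathbb R^{2\ell}$.

Protecting a direction once residuals have built up along it is an idea from online PCA (Boutsidis et al. 2015). The new ingredient is the delayed probe on each time scale.

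### 3.2 Analysis of Error Bound

We analyze the $X$ side; the $Y$ side is identical. Let $t_i$ be the step at which batch $i$ is discarded. For a set $\mathcal I$ of batches discarded by time $t$, let $R_{\mathcal I}(t)$ stack the matrices $R_i\Phi_{t_i,t}$, $i\in\mathcal I$. Write $R(t)$ when $\mathcal I$ contains all batches so far, and define $S(t)$ likewise.

For a complete block $\mathcal I$, let $t_{\mathcal I}$ be the time of its last batch and put $R_{\mathcal I}=R_{\mathcal I}(t_{\mathcal I})$. Its probe at that time is

$$W_{\mathcal I}=\Omega_{\mathcal I}R_{\mathcal I},$$

where the Gaussian matrices $\Omega_{\mathcal I}$ of different blocks are independent.

**Lemma 3.** *At the end of step $t$,*

$$X_t^\top Y_t-A^\top B=R(t)^\top S(t),\qquad X_t^\top X_t=A^\top A+R(t)^\top R(t).$$

*Moreover, $\sigma_r(R_{\mathcal I})\le\sigma_r(X_{t_{\mathcal I}})$ for all $r$, and $\|R_i\|\le\sigma_{m+1}(X_{t_i})$.*

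*Proof.* Row operations commute with multiplication on the right. By induction, after lines 4 and 7 there is an orthogonal $U$ with $UX_t=[A;R(t)]$ and $UY_t=[B;S(t)]$. This gives both identities. Every submatrix of $UX_t$ has singular values at most those of $X_t$. Finally, line 6 gives $\|U_2A\|\le\sigma_{m+1}(A)$. ∎

It remains to bound $\|R(t)\|$. Orthogonal rows need not stay orthogonal under a contraction. We therefore pass to a larger space in which nothing is forgotten, using a time-varying form of the dilation of Sz.-Nagy (1953). This space appears only in the analysis.

**Lemma 4.** *There are matrices $V_1,\dots,V_n\in\mathbb R^{d_x\times nd_x}$ with $V_sV_t^\top=\Phi_{s,t}$ for all $s\le t$. In particular, each $V_t$ has orthonormal rows.*

Let $\bar R_{\mathcal I}$ stack the matrices $R_iV_{t_i}$, $i\in\mathcal I$. Then

$$R_{\mathcal I}(t)=\bar R_{\mathcal I}V_t^\top,\qquad\text{so}\qquad\|R_{\mathcal I}(t)\|\le\|\bar R_{\mathcal I}\|.\tag{2}$$

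Suppose $\mathcal I$ is a complete block, $s=t_{\mathcal I}$, and the batches of $\mathcal J$ come later. Since $\Phi_{t_i,t_{i'}}=\Phi_{t_i,s}\Phi_{s,t_{i'}}$ for $i\in\mathcal I$ and $i'\in\mathcal J$,

$$\bar R_{\mathcal I}\bar R_{\mathcal J}^\top=R_{\mathcal I}\,V_s\bar R_{\mathcal J}^\top.\tag{3}$$

For an incomplete block, $\bar R$ contains the batches discarded so far. The next lemma is the heart of the analysis: doubling a block increases the norm of its discards only by an additive term.

**Lemma 5.** *Let $\mathcal I,\mathcal J$ be the first and second halves of a block, with $\mathcal I$ complete. Suppose that $\|R_{\mathcal I}v\|\le\eta\|v\|$ whenever $W_{\mathcal I}v=0$. Then*

$$\|\bar R_{\mathcal I\cup\mathcal J}\|\le\max\{\|\bar R_{\mathcal I}\|,\|\bar R_{\mathcal J}\|\}+\eta/2.$$

*Proof.* Let $\rho$ be the maximum, $s=t_{\mathcal I}$ and $C=V_s\bar R_{\mathcal J}^\top$. The column blocks of $C$ are $\Phi_{s,t_i}R_i^\top$ for $i\in\mathcal J$.

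When batch $i\in\mathcal J$ is formed, the stored probe of this level is $W_{\mathcal I}\Phi_{s,t_i}$. Line 6 gives $W_{\mathcal I}\Phi_{s,t_i}R_i^\top=0$, so $W_{\mathcal I}C=0$. By (3),

$$\|\bar R_{\mathcal I}\bar R_{\mathcal J}^\top\|=\|R_{\mathcal I}C\|\le\eta\|C\|\le\eta\rho.$$

The matrix $\bar R_{\mathcal I\cup\mathcal J}\bar R_{\mathcal I\cup\mathcal J}^\top$ thus has diagonal blocks of norm at most $\rho^2$ and off-diagonal blocks of norm at most $\eta\rho$. Its norm is at most $\rho^2+\eta\rho\le(\rho+\eta/2)^2$. ∎

The discards depend on earlier probes, so we must check independence before using Lemma 2. We state the result in a form that also serves Section 5.

**Lemma 6.** *Suppose each probe has the form $W_{\mathcal I}=\Omega_{\mathcal I}M_{\mathcal I}$, where $M_{\mathcal I}$ is determined by the batches and maps up to time $t_{\mathcal I}$. Let $m\ge8\ln(8n/\delta)$. With probability at least $1-\delta$, inequality (1) holds for $(\Omega_{\mathcal I},M_{\mathcal I})$ for every probe on both sides, even if the stream is adaptive.*

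*Proof.* Fix a block $\mathcal I$ and a side. Condition on all randomness except $\Omega_{\mathcal I}$, including the adversary's. Until the last batch of $\mathcal I$ has been formed, $\Omega_{\mathcal I}$ affects neither line 6 nor any output. The conditioning therefore determines whether $\mathcal I$ is completed and, if so, determines $M_{\mathcal I}$. So Lemma 2 applies.

There are at most $2n$ blocks that can be completed, and two sides. The total failure probability is at most $8ne^{-m/8}\le\delta$. ∎

**Theorem 1.** *Let $m\ge8\ln(8n/\delta)$. On any adaptive stream, with probability at least $1-\delta$, the output of Algorithm 1 satisfies*

$$\|X_t^\top Y_t-A^\top B\|\le\frac{(1+4h)^2}{m-k}\,\max_{s\le t}\tau_k(X_s)\,\max_{s\le t}\tau_k(Y_s)$$

*for all $t\le n$ and all $0\le k<m$.*

*Proof.* Assume the event of Lemma 6 with $M_{\mathcal I}=R_{\mathcal I}$. Fix $t$ and $k$, stop the run at time $t$, and let $\beta=\max_{s\le t}\tau_k(X_s)/\sqrt{m-k}$.

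By Lemma 3, each batch has norm at most $\sigma_{m+1}(X_{t_i})\le\beta$. By (1) and Lemma 3, every probe meets the hypothesis of Lemma 5 with $\eta=8\beta$.

Induction on $j$ now shows that each block of level $j$ has $\|\bar R_{\mathcal I}\|\le(1+4j)\beta$. Indeed, either its second half is empty, or its first half is complete and Lemma 5 applies.

One block of level $h$ contains all batches, so (2) gives $\|R(t)\|\le(1+4h)\beta$. The same argument bounds $\|S(t)\|$, and Lemma 3 finishes the proof. ∎

With identity maps, both maxima are attained at $s=t$, and we recover Lemma 1 up to the logarithmic factors. In general, the bound depends only on data that are present at one time. The maps may erase some directions at once and preserve others forever.

### 3.3 Complexity Analysis

PCOD stores $O(\ell)=O(m\log n)$ vectors on each side. It uses $F_t$ and $G_t$ only by applying them to these vectors. Lines 6–9 cost $O(\ell^2(d_x+d_y+\ell))$ and run once every $\ell$ steps, which matches the cost of COD with sketch size $\ell$.

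Taking $k=0$ and constant $\delta$, we reach error

$$\varepsilon\,\max_s\|X_s\|_F\,\max_s\|Y_s\|_F\tag{4}$$

with $O((d_x+d_y)\varepsilon^{-1}\log^3n)$ stored numbers.

These numbers need few bits. Suppose the input rows have norm at most one, and each stored matrix is rounded after every step with spectral error at most $\nu$. Contractions do not amplify errors. Hence Lemma 3 holds for matrices within $n\nu$ of $X_t,Y_t$, and each stored probe is within $n\nu$ of $W_{\mathcal I}\Phi_{t_{\mathcal I},t}$.

In the proof of Lemma 5 we then have $\|W_{\mathcal I}C\|\le n^{3/2}\nu\rho$. By the first term of (1), this increases $\eta$ by at most $2n^{3/2}\nu$. So $O(\log(nd_xd_y))$ bits per number make the extra error inverse polynomial.

## 4 Space Lower Bounds Analysis

Two limits apply to all algorithms, including randomized ones with success probability $2/3$.

First, for $4\le1/\varepsilon\le\min\{d_x,d_y\}$, error (4) needs $\Omega((d_x+d_y)/\varepsilon)$ bits even with identity maps. Luo et al. (2021, Theorem 2) construct exponentially many inputs, no two of which share a valid output. Fixing the random coins extends their count to randomized algorithms. The space of PCOD is therefore optimal up to polylogarithmic factors.

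Second, the maximum over time cannot be dropped from Theorem 1. Insert rows whose product is an arbitrary $d\times d$ binary matrix, then erase all but one feature on each side. The final matrices have rank at most one, so a bound in terms of their tails would reveal any chosen entry exactly. This solves the indexing problem and needs $\Omega(d^2)$ bits (Kremer, Nisan and Ron 1999).

We now turn to deterministic algorithms. We use the following form of the convex distance inequality.

**Lemma 7** (Talagrand 1995, Theorem 4.1.1). *Let $\mathcal F\subseteq\{\pm1\}^D$ have density $e^{-\kappa}$ and let $z$ be uniform on $\{\pm1\}^D$. Then*

$$\mathbb E\exp\big(\operatorname{dist}(z,\operatorname{conv}\mathcal F)^2/16\big)\le e^\kappa.$$

It implies that differences of points of a large set can be biased in almost any direction.

**Lemma 8.** *For such a set $\mathcal F$ there is a matrix $\Lambda$ with $\|\Lambda-I\|_F^2\le16\kappa$ and the following property. For every $w\in\{\pm1\}^D$, some random pair $(\xi,\zeta)\in\mathcal F^2$ has $\mathbb E[\xi-\zeta]=2\Lambda w/D$.*

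In the next theorem we charge only for memory kept between steps. The algorithm may know $t$ and perform any computation within a step, and it answers from its final memory state.

**Theorem 2.** *Let $d_x=d_y=d$. Every deterministic algorithm that achieves error (4) with $\varepsilon=1/7$ on streams of length at most $d^{25}$ uses $\Omega(d^2)$ bits. This holds even if $X_t=Y_t$ and every map is a plane rotation or the erasure of one coordinate.*

*Proof.* We may assume $d=2p$. Suppose the algorithm uses $\mu$ bits, where $1\le\mu\le p^2/1600$. Call the first $p$ coordinates *temporary* and the others *permanent*. Set $r=p^6$ and $\theta=p^{-13}/2$.

For $\xi\in\{\pm1\}^{p\times p}$, let $O(\xi)$ be the product, in a fixed order, of the $p^2$ plane rotations

$$\exp\big(\theta\xi_{ab}(e_ae_{p+b}^\top-e_{p+b}e_a^\top)\big).$$

*One round.* Given sign matrices $\xi_1,\zeta_1,\dots,\xi_r,\zeta_r$, let

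$$Q=O(\xi_1)O(\zeta_1)^{-1}\cdots O(\xi_r)O(\zeta_r)^{-1}.$$

A round has four phases:

1. Apply $Q$, one rotation at a time.
2. Insert the rows $e_1^\top/\sqrt p,\dots,e_p^\top/\sqrt p$.
3. Undo the rotations in reverse order.
4. Erase the temporary coordinates.

Steps that only apply a map insert a zero row, and steps that insert a row apply the identity. The stream has $p^{17}$ rounds, so its length is at most $6p^{25}\le d^{25}$.

Rows from earlier rounds are supported on the permanent coordinates and end the round unchanged. The new rows end as $[0,Z]$, where $\sqrt p\,Z$ is the upper right block of $Q^{-1}$.

The matrix $Q^{-1}$ is a product of $2rp^2$ exponentials whose exponents have total norm $2rp^2\theta=p^{-5}$. It therefore differs from its first-order expansion by at most $p^{-10}$ in spectral norm. This gives

$$Z=-p^{-19/2}(\Xi+E),\qquad\Xi=\frac{p^2}{2r}\sum_{i=1}^r(\xi_i-\zeta_i),\qquad\|E\|_F\le1.\tag{5}$$

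If $\xi_i=\zeta_i$ for all $i$, then $Q=I$ and $Z=0$ exactly.

*Indistinguishable rounds.* We use the rectangle property from communication complexity (Kushilevitz and Nisan 1997). Split a round into $4r$ segments, one for each factor $O(\cdot)^{\pm1}$. Attach the insertions and erasures to the segments before them. The *transcript* is the list of memory states at the ends of the segments.

Fix the state at the start of the round. Among the inputs with $\xi_i=\zeta_i$ for all $i$, some transcript occurs for at least a $2^{-4r\mu}$ fraction. Fix that transcript. Let $\mathcal F_i$ be the set of sign matrices for which all four segments with index $i$ make the transitions that the transcript prescribes.

If $\mathcal F_i$ has density $e^{-\kappa_i}$, then $\sum_i\kappa_i\le4r\mu\ln2$. Each segment depends on only one sign matrix. Hence *every* choice of $\xi_i,\zeta_i\in\mathcal F_i$, equal or not, produces the same transcript.

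Repeat this construction for each round, starting from the last state of the preceding transcript. All streams built from the resulting sets end in one memory state. One of them, the *null stream*, has $\xi_i=\zeta_i$ throughout. It has $X_n=0$ and $\max_t\|X_t\|_F^2=1$.

*Planting a direction.* Let $w=uv^\top$ for independent uniform $u,v\in\{\pm1\}^p$. As a vector in $\mathbb R^{p^2}$, $w$ has second-moment matrix $I$. Given $w$, draw all pairs $(\xi_i,\zeta_i)$ in all rounds independently by Lemma 8.

In each round, $\mathbb E[\Xi\mid w]=\bar\Lambda w$, where $\bar\Lambda$ is the average of that round's $r$ matrices $\Lambda$. By convexity,

$$\mathbb E\|\bar\Lambda w-w\|_F^2=\|\bar\Lambda-I\|_F^2\le\frac{16}r\sum_i\kappa_i\le45\mu.$$

The total conditional variance of $\Xi$ is at most $(p^2/2r)^2\cdot r\cdot4p^2=1$. Therefore

$$\mathbb E\|\Xi+E-w\|_F^2\le2(45\mu+1)+2\le100\mu.$$

Let $Z_{\rm all}$ stack the matrices $Z$ of all rounds, and let $Z_*$ stack $p^{17}$ copies of $-p^{-19/2}w$. Then $Z_*$ has rank one and norm one. By (5),

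$$\mathbb E\|Z_{\rm all}-Z_*\|_F^2\le100\mu/p^2\le1/16.$$

So some stream has $\|Z_{\rm all}\|\ge3/4$ and $\|Z_{\rm all}\|_F\le5/4$. For this stream, $\|X_n^\top X_n\|\ge9/16$ and $\max_t\|X_t\|_F^2\le25/16+1=41/16$.

The algorithm gives the same output on this stream and on the null stream. The triangle inequality yields $9/16\le(1+41/16)/7=57/112$, which is false. ∎

On these streams the rows have norm at most one and $\max_t\|X_t\|_F\ge1$. By Section 3.3, PCOD achieves the same error on them with $d\cdot\operatorname{polylog}d$ bits.

## 5 Spectral Protected Co-Occurring Directions

A Frobenius tail is large when there are many small singular values. In this section we assume that $k\ge1$ and $\sigma_x,\sigma_y>0$ are given, with

$$\sigma_{k+1}(X_t)\le\sigma_x,\qquad\sigma_{k+1}(Y_t)\le\sigma_y\qquad\text{for all }t.\tag{6}$$

### 5.1 The Algorithm

Only the probes change. Power iteration would suppress the tail of $R_{\mathcal I}$, but it needs several passes. We use powers of a lower triangular filter instead, which can be applied in one pass. The filter is a block form of the least-mean-squares recursion (Widrow and Hoff 1960). A related substitute for power iteration is Oja's method, analyzed without forgetting by Price and Xun (2024).

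Fix integers $c\ge1$ and $m\ge2k$. We again describe the $X$ side and write $\sigma=\sigma_x$. Set

$$b=\lceil h/c\rceil,\qquad\lambda=4h^2,\qquad\gamma=1+2^bk/m,\qquad\rho_g=\lambda^{g+2}\sqrt\gamma\,\sigma.$$

Let $\mathcal I$ be a block of level $j$, and put $g=\lfloor j/b\rfloor$ and $\rho=\rho_g$. The *cells* of $\mathcal I$ are its sub-blocks of level $gb$. Let $K=\bar R_{\mathcal I}\bar R_{\mathcal I}^\top$, and let $L$ be the strictly lower block triangular part of $K$ with respect to the cells. Define

$$N=\rho^{-2}L+\tfrac12I,\qquad T=N(N+3I)^{-1},\qquad M_{\mathcal I}=(T^h)^\top R_{\mathcal I}.$$

The inverse exists because $L$ is nilpotent. *Spectral PCOD* is Algorithm 1 with probes $W_{\mathcal I}=\Omega_{\mathcal I}M_{\mathcal I}$, computed as follows.

**Algorithm 2: Filtered probe update (replaces line 8, for each level and side)**

1. Given the new batch $R_i$, draw a Gaussian $\Omega_i^{(0)}\in\mathbb R^{4m\times\ell}$.
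2. For $q=1,\dots,h$, set
$$Z_i^{(q)}=\tfrac27\big(\Omega_i^{(q-1)}-\rho^{-2}H^{(q)}R_i^\top\big),\qquad\Omega_i^{(q)}=\Omega_i^{(q-1)}-3Z_i^{(q)}.$$
Here $H^{(q)}$ is the sum of $Z_{i'}^{(q)}R_{i'}\Phi_{t_{i'},t_i}$ over the batches $i'$ in earlier cells of the current block.
3. Add $\Omega_i^{(h)}R_i$ to $P_j$.

Step 2 solves $Z^{(q)}(N+3I)^\top=\Omega^{(q-1)}$ by substitution. Since $T=I-3(N+3I)^{-1}$, it gives $\Omega^{(q)}=\Omega^{(q-1)}T^\top$, as required.

To maintain $H^{(q)}$, keep one sum for the finished cells and one for the current cell. Multiply both by $F_t$ at every step, merge them when a cell ends, and reset them when the block ends.

### 5.2 Analysis of Error Bound

The filter changes $R_{\mathcal I}$ only a little in spectral norm, yet removes almost all of its tail.

**Lemma 9.** *Assume (6) and let $\mathcal I$ be complete. Suppose $\|\bar R_{\mathcal J}\|\le\rho$ for each cell $\mathcal J$, and $\|\bar R_{\mathcal J}\|\le\lambda\rho$ for each sub-block $\mathcal J$ that is a union of cells. Then*

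$$\|R_{\mathcal I}-M_{\mathcal I}\|\le\sqrt3\,h\rho,\qquad\tau_k^2(M_{\mathcal I})\le h2^bk\sigma^2+\rho^2/n.$$

**Theorem 3.** *Let $m\ge\max\{2k,8\ln(8n/\delta)\}$. On any adaptive stream satisfying (6), with probability at least $1-\delta$, spectral PCOD satisfies*

$$\|X_t^\top Y_t-A^\top B\|\le(2h)^{4c+8}\Big(1+\frac{4kn^{1/c}}m\Big)\sigma_x\sigma_y$$

*for all $t\le n$.*

*Proof.* Assume the event of Lemma 6. We show by induction on the level that each block of level $gb+i\le h$, with $0\le i\le b$, satisfies

$$\|\bar R_{\mathcal I}\|\le(1+3hi)\rho_g.\tag{7}$$

At level zero, Lemma 3 gives $\|\bar R_{\mathcal I}\|\le\sigma\le\rho_0$. Since $1+3hb\le\lambda$, the case $(g,b)$ implies the case $(g+1,0)$.

Now let $\mathcal I$ be complete, of level $gb+i<h$ with $i<b$, and put $\rho=\rho_g$. The induction hypothesis allows us to apply Lemma 9. Using $m-k\ge m/2$, $nm\ge16$ and $\gamma\sigma^2\le\rho^2/\lambda^4$, we get

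$$\frac{\tau_k^2(M_{\mathcal I})}{m-k}\le2h\gamma\sigma^2+\frac{2\rho^2}{nm}\le\frac{\rho^2}4.$$

For a unit vector $v$ with $W_{\mathcal I}v=0$, inequality (1) and Lemma 9 give

$$\|R_{\mathcal I}v\|\le\sqrt3\,h\rho+4\rho\le6h\rho.$$

Lemma 5 with $\eta=6h\rho$ then proves (7) at the next level.

Because $h\le cb$, inequalities (2) and (7) give $\|R(t)\|\le\rho_c$. The same argument applies to $S(t)$. By Lemma 3 the error is at most $\lambda^{2c+4}\gamma\sigma_x\sigma_y$. Finally, $2^b\le4n^{1/c}$. ∎

### 5.3 Complexity Analysis

Each level keeps $O(h)$ matrices with $4m$ rows, so spectral PCOD stores $O(m\log^2n)$ vectors. Algorithm 2 adds $O(mh^2(d_x+d_y))$ amortized time per step. For constant $\delta$, two choices of parameters stand out.

- With $c\asymp\sqrt{\log n/\log\log n}$, the algorithm stores $O((k+\log n)\log^2n)$ vectors and has error $2^{O(\sqrt{\log n\log\log n})}\sigma_x\sigma_y$.
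- With constant $c$, it stores $O(kn^{1/c}\log^2n)$ vectors and has error $\operatorname{polylog}(n)\,\sigma_x\sigma_y$.

When $X_t=Y_t$, every sequence of rank-$k$ matrices has worst-case error at least $\max_t\sigma_{k+1}^2(X_t)$, even if it is chosen offline with unlimited memory. Given this value up to a constant factor, the first choice matches it within $n^{o(1)}$.

The same analysis gives online model reduction. The system $z_t=F_t^\top z_{t-1}+x_tu_t$, with $z_0=0$, has state $z_t=X_t^\top u$ for $u=(u_1,\dots,u_t)$. Applying the row operations of the algorithm to the inputs produces a reduced state $\hat u$ with at most $2\ell$ entries. The proof of Lemma 3 shows that

$$\|z_t-A^\top\hat u\|\le\|R(t)\|\,\|u\|\le\rho_c\|u\|$$

for all inputs $u$ at once. No linear model with $k$ states can have an error factor below $\sigma_{k+1}(X_t)$.

## 6 Conclusion

The accuracy of COD survives arbitrary contractive forgetting, up to polylogarithmic factors. Its determinism does not: deterministic algorithms need $\Omega(d^2)$ bits, as many as the product has entries. PCOD nevertheless keeps a main benefit of deterministic sketches, namely correctness on adaptive inputs.

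We do not know whether the logarithmic factors in Theorem 1 are necessary, or whether Theorem 3 can have polylogarithmic overhead in both space and error. Our results are theoretical, and an empirical comparison with COD remains to be done.

## A The Proof of Lemma 2

Write $M=M_1+M_2$, where $M_1$ is a best rank-$m$ approximation. Let $U$ be an orthonormal basis of the column space of $M_1$. For $u>0$, each of the following fails with probability at most $e^{-u^2/2}$:

$$\sigma_{\min}(\Omega U)\ge2\sqrt m-\sqrt m-u,\qquad\|\Omega M_2\|\le\|M_2\|_F+(2\sqrt m+u)\|M_2\|.$$

The first is Theorem II.13 of Davidson and Szarek (2001). The second combines Propositions 10.1 and 10.3 of Halko, Martinsson and Tropp (2011).

Take $u=\sqrt m/2$. Then $\|M_1v\|\le\frac2{\sqrt m}(\|\Omega Mv\|+\|\Omega M_2v\|)$, and hence

$$\|Mv\|\le\frac2{\sqrt m}\|\Omega Mv\|+\Big(\frac{2\|M_2\|_F}{\sqrt m}+6\|M_2\|\Big)\|v\|.$$

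For every $k<m$, both $\|M_2\|_F/\sqrt m$ and $\|M_2\|=\sigma_{m+1}(M)$ are at most $\tau_k(M)/\sqrt{m-k}$. ∎

## B The Proof of Lemma 4

Let $E_t\in\mathbb R^{d_x\times nd_x}$ have the identity in its $t$-th column block and zeros elsewhere. Define

$$V_n=E_n,\qquad V_{t-1}=F_tV_t+(I-F_tF_t^\top)^{1/2}E_{t-1}.$$

The matrix $V_t$ is supported on column blocks $t,\dots,n$, so $E_sV_t^\top=0$ for $s<t$. Backward induction gives $V_tV_t^\top=I$. For $s<t$ we have $V_sV_t^\top=F_{s+1}V_{s+1}V_t^\top$, and iterating gives $\Phi_{s,t}$. ∎

## C The Proof of Lemma 8

Let $\pi(z)$ be the point of $\operatorname{conv}\mathcal F$ nearest to $z$, and put $\Lambda=\mathbb E[\pi(z)z^\top]$. Then $\Lambda-I=\mathbb E[(\pi(z)-z)z^\top]$. The coordinates of $z$ are orthonormal random variables. Bessel's inequality, followed by Lemma 7 and Jensen's inequality, gives

$$\|\Lambda-I\|_F^2\le\mathbb E\|\pi(z)-z\|^2\le16\kappa.$$

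Given $w$, draw $z$ uniformly and let $a$ be the sign of $\langle z,w\rangle$. With probability $|\langle z,w\rangle|/D$, draw $\xi,\zeta\in\mathcal F$ with means $\pi(az)$ and $\pi(-az)$. Otherwise take $\xi=\zeta\in\mathcal F$. By the symmetry of $z$,

$$\mathbb E[\xi-\zeta]=\frac1D\,\mathbb E\big[(\pi(z)-\pi(-z))\langle z,w\rangle\big]=\frac2D\Lambda w.\qquad∎$$

## D The Proof of Lemma 9

*The filter preserves the data.* The diagonal cell blocks of $K$ have norm at most $\rho^2$, so

$$N+N^\top\succeq\rho^{-2}K\succeq0.$$

For a vector $y$, let $z=(N+3I)^{-1}y$. Then $Ty=Nz$, $(I-T)y=3z$, and

$$\|y\|^2=\|Nz\|^2+3z^\top(N+N^\top)z+9\|z\|^2.$$

All three terms are nonnegative. The first gives $\|T\|\le1$, and the third gives $\|(N+3I)^{-1}\|\le1/3$. The second gives

$$\|\bar R_{\mathcal I}^\top(I-T)y\|^2=9z^\top Kz\le3\rho^2\|y\|^2.$$

Since $I-T^h=(I-T)\sum_{q<h}T^q$, we obtain $\|\bar R_{\mathcal I}^\top(I-T^h)\|\le\sqrt3\,h\rho$. By (2), $R_{\mathcal I}-M_{\mathcal I}=(I-T^h)^\top\bar R_{\mathcal I}V_{t_{\mathcal I}}^\top$. This proves the first claim.

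*The filter is nearly of low rank.* We use the dyadic decomposition of a triangular matrix (Kwapień and Pełczyński 1970). The nonzero part of $L$ is tiled by the matrices $\bar R_{\mathcal J'}\bar R_{\mathcal I'}^\top$, where $\mathcal I',\mathcal J'$ are the two halves of a sub-block of $\mathcal I$ with at least two cells. There are fewer than $2^b$ tiles, on fewer than $b$ levels.

By (3), each tile is $R_{\mathcal I'}^\top$ multiplied on the left by a matrix of norm at most $\lambda\rho$. By Lemma 3 and (6), $\sigma_{k+1}(R_{\mathcal I'})\le\sigma$. Each tile is therefore a matrix of rank at most $k$ plus a matrix of norm at most $\lambda\rho\sigma$.

Tiles of one level occupy disjoint rows and columns. Hence $L=L_1+L_2$, with

$$\operatorname{rank}L_1\le2^bk,\qquad\|L_2\|\le b\lambda\rho\sigma\le\rho^2.$$

The last step uses $b\le\lambda$ and $\rho\ge\lambda^2\sigma$. It follows that $T=T_1+T_2$, where

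$$T_1=\rho^{-2}L_1(N+3I)^{-1},\qquad T_2=\big(\rho^{-2}L_2+\tfrac12I\big)(N+3I)^{-1}.$$

Here $\operatorname{rank}T_1\le2^bk$ and $\|T_2\|\le1/2$. The matrix $T^h-T_2^h=\sum_{q<h}T^qT_1T_2^{h-1-q}$ has rank at most $r=h2^bk$.

The matrix $R_{\mathcal I}$ has at most $n$ rows, each of norm at most $\rho$. So

$$\tau_r(M_{\mathcal I})\le2^{-h}\|R_{\mathcal I}\|_F\le\rho/\sqrt n.$$

Finally, $\|T\|\le1$ gives $\sigma_{k+1}(M_{\mathcal I})\le\sigma_{k+1}(R_{\mathcal I})\le\sigma$. Therefore $\tau_k^2(M_{\mathcal I})\le r\sigma^2+\rho^2/n$. ∎
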